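\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}

\begin{document}
\title{A Short Proof of the Frank--Wolfe-Type Theorem for Nonconvex Quadratic Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We give a short proof of the theorem of Dong and Tam on the existence of solutions to quadratic programs with finitely many convex quadratic constraints in Hilbert spaces. Instead of constructing a bounded minimizing sequence, we show that the minimum over the feasible points of norm at most $k$ is eventually independent of $k$. The argument needs no auxiliary lemma, and it also yields their Eaves-type theorem and their theorem for compact operators. As an application, we answer their question on problems with one nonlinear constraint.
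\end{quote}

\section{Introduction}

A quadratic function can be bounded from below on a closed convex set without having a minimizer there. Frank and Wolfe \cite{FW} proved in 1956 that this never happens on a nonempty polyhedron in $\mathbb R^n$. Other proofs are due to Eaves \cite{Eaves} and to Blum and Oettli \cite{BO}. Nonlinear constraints in finite dimensions were treated by Luo and Zhang \cite{LZ}, Belousov and Klatte \cite{BK}, Bertsekas and Tseng \cite{BT} and, recently, Lee, Li and Pham \cite{LLP}. In Hilbert spaces, Bonnans and Shapiro \cite[Theorem 3.128]{BS} obtained existence for linear constraints and an objective whose quadratic part is a Legendre form. Dong and Tam \cite{DT} allowed finitely many convex quadratic constraints. They showed that a finite infimum is attained if condition \eqref{A} of Section 3 holds and

1) the quadratic part of the objective is a Legendre form, or

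2) all the operators in the problem are compact with closed range.

Our aim is a simpler proof of 1), the main theorem of \cite{DT}. Statement 2) then follows in a few lines.

The proof in \cite{DT} follows a well-established scheme. One selects a minimizing sequence by a least-norm rule and proves that it is bounded: otherwise its normalized terms would converge to a nonzero recession direction, and a step backwards along this direction would violate the rule. A weak limit of the sequence is then a solution. Versions of this scheme appear in \cite{BO,LZ,BT} and in the recession analysis of Baiocchi, Buttazzo, Gastaldi and Tomarelli \cite{BBGT}, which was refined by Auslender \cite{Aus} and Penot \cite{Penot}.

We borrow truncation by balls and the backward step from \cite{BO,BBGT}, and the use of the Legendre property from \cite{BS,DT}. The simplification comes from proving a different statement. We take an \emph{arbitrary} minimizer $x^k$ over the feasible points of norm at most $k$, and divide it by the radius $k$ rather than by its norm. If $v$ is a weak limit of $x^k/k$, zero or not, then $x^k-2v$ is eventually feasible, no worse than $x^k$, and of norm at most $k-1$. So the truncated optimal values stop decreasing. This makes the selection rule, the boundedness argument and the final passage to the limit unnecessary.

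Section 2 lists the textbook facts that we use. Section 3 begins with the complete proof of the main theorem and then derives the other three existence theorems of \cite{DT}, two of them in the stronger form asked for in \cite[Section 4]{DT}.

\section{Preliminaries}

Throughout, $\HH$ is a real Hilbert space, and $\rightharpoonup$ and $\to$ denote weak and strong convergence. A quadratic form is a function $Q(x)=\langle x,Tx\rangle$, where $T$ is a continuous self-adjoint linear operator. Weak lower semicontinuity is understood sequentially.

\begin{definition}{\rm (See \cite{Hes}.)}
A weakly lower semicontinuous quadratic form $Q$ is a Legendre form if $u^k\rightharpoonup v$ and $Q(u^k)\to Q(v)$ together imply $u^k\to v$.
\end{definition}

In finite dimensions every quadratic form has this property. We use two standard facts.

\begin{itemize}
\item[(F1)] Bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. Hence a weakly lower semicontinuous function has a minimizer on each nonempty bounded closed convex set.
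\item[(F2)] If $S$ is self-adjoint and positive semidefinite, then $\langle x,Sy\rangle$ satisfies the Cauchy--Schwarz inequality. Hence $\langle x,Sx\rangle^{1/2}$ is a seminorm, and $\langle v,Sv\rangle=0$ implies $Sv=0$.
\end{itemize}

\section{Existence results}

We study the problem
\begin{equation}\label{QP}
\begin{cases}
\min\ f(x):=\frac12\langle x,Tx\rangle+\langle c,x\rangle\\[2pt]
\text{s.t. } x\in\HH,\quad g_i(x):=\frac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le 0,\quad i=1,\dots,m.
\end{cases}\tag{QP}
\end{equation}
Here $T,T_i$ are continuous self-adjoint linear operators, each $T_i$ is positive semidefinite, $c,c_i\in\HH$ and $\alpha_i\in\mathbb R$. The feasible set $F$ is closed and convex. Write
\begin{gather*}
Q(x)=\langle x,Tx\rangle,\qquad I_0=\{i\mid T_i=0\},\qquad I_1=\{i\mid T_i\ne0\},\\
0^+F=\{v\in\HH\mid x+tv\in F\ \text{ for all } x\in F,\ t\ge0\}.
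\end{gather*}
The assumption introduced in \cite{DT} is the following.

\medskip
\noindent{\bf Condition A}:
\begin{equation}\label{A}
\big(v\in0^+F,\ Q(v)=0\big)\ \Longrightarrow\ \langle c_i,v\rangle=0\quad\text{for all } i\in I_1.\tag{A}
\end{equation}

\begin{theorem}\label{main}{\rm (Frank--Wolfe-type theorem 1; \cite[Theorem 3.1]{DT})}
Let $Q$ be a Legendre form, let $F$ be nonempty, and let $f$ be bounded from below on $F$. If \eqref{A} holds, then \eqref{QP} has a solution.
\end{theorem}

\begin{proof}
For each large integer $k$, let $x^k$ be any minimizer of $f$ on $\{x\in F\mid\|x\|\le k\}$; it exists by (F1). The values $\mu_k=f(x^k)$ are nonincreasing and tend to $\inf_Ff$, so it suffices to show that they are eventually constant. Suppose instead that $\mu_k<\mu_{k-1}$ for infinitely many $k$. From now on $k$ runs through a subsequence of these indices along which $u^k:=x^k/k\rightharpoonup v$.

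Let $x\in F$ and $t\ge0$. For $k\ge t$ the points $(1-\frac tk)x+\frac tkx^k$ lie in $F$, and they converge weakly to $x+tv$. Thus $v\in0^+F$, and
\[
f(x+tv)=f(x)+t\langle Tx+c,v\rangle+\tfrac12t^2Q(v)
\]
is bounded from below for $t\ge0$. Therefore
\begin{equation}\label{ray}
Q(v)\ge0,\quad\text{and if $Q(v)=0$, then }\langle Tx+c,v\rangle\ge0\text{ for all }x\in F.
\end{equation}
Since $\mu_k$ is bounded from above and $\frac12Q(u^k)=\mu_k/k^2-\langle c,u^k\rangle/k$, we have
\[
0\le Q(v)\le\liminf Q(u^k)\le\limsup Q(u^k)\le0 .
\]
So $Q(v)=0$, and $u^k\to v$ by the Legendre property. In view of \eqref{ray}, the point $y^k:=x^k-2v=(k-2)u^k+2(u^k-v)$ satisfies, for large $k$,
\begin{equation}\label{back}
f(y^k)\le\mu_k<\mu_{k-1},\qquad \|y^k\|\le k-2+2\|u^k-v\|\le k-1 .
\end{equation}

It remains to see that $y^k\in F$. As $g_i(x+tv)\le0$ for $x\in F$ and all $t\ge0$, we have $\langle v,T_iv\rangle\le0$. Hence $T_iv=0$ by (F2), and
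\begin{equation}\label{shift}
g_i(y^k)=g_i(x^k)-2\langle c_i,v\rangle .
\end{equation}
If $\langle c_i,v\rangle\ge0$, this is nonpositive. If $\langle c_i,v\rangle<0$, then $T_i=0$ by \eqref{A}, so $g_i(y^k)/k\to\langle c_i,v\rangle<0$. Thus $y^k\in F$ for large $k$, and \eqref{back} contradicts the definition of $\mu_{k-1}$.
\end{proof}

\begin{remark}
The proof in \cite{DT} constructs least-norm points of level sets (Lemma 3.3 there) and shows that their limiting direction is nonzero. It proves their boundedness by sorting the linear constraints according to their limiting slacks and choosing a step that depends on $k$ (Lemma 3.5). It then takes a second weak limit. These steps are absent above, and the corresponding claims can be false for our sequence. For $f(x)=x_2^2$ on $F=\mathbb R^2$, the choice $x^k=(\sqrt k,0)$ is allowed; it is unbounded, and $x^k/k\to0$.
\end{remark}

The rest of the section consists of applications. The first needs no further argument.

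\begin{theorem}{\rm (Eaves-type theorem; \cite[Theorem 3.3]{DT})}
Let $Q$ be a Legendre form and let $F$ be nonempty. If \eqref{A} holds and every $v\in0^+F$ satisfies \eqref{ray}, then \eqref{QP} has a solution.
\end{theorem}

\begin{proof}
In the preceding proof, the lower bound on $f$ served only to obtain \eqref{ray}.
\end{proof}

Condition \eqref{A} cannot be omitted in general when $I_1$ has two elements \cite[p.~45]{BK}. Dong and Tam showed that it can be omitted when $m=1$ \cite[Theorem 3.2]{DT}, and asked whether any number of linear constraints may be added. In finite dimensions this is a theorem of Luo and Zhang \cite[Theorem 2]{LZ}. We obtain a positive answer by examining the only way in which $y^k$ can be infeasible. As in \cite{LZ}, we use induction on the number of constraints. Making the nonlinear constraint active leads to a cubic function, a reduction that has a finite-dimensional counterpart in \cite[Section 4.1]{LLP}. For this application we need a lemma.

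\begin{lemma}\label{cubic}
Let $\varphi:\HH\to\mathbb R$ be a polynomial of degree at most three on every line. Let $U$ be an open set on which $\varphi$ is bounded from below, and suppose that $\varphi<a$ on $U$ and $\varphi=a$ on $\partial U$, for some $a\in\mathbb R$. Then $U$ is convex, and for each line $L$ meeting $U$, the restriction $\varphi|_L$ has a local minimizer in $U$.
\end{lemma}

\begin{proof}
Let $J$ be a component of $U\cap L$. It is an open interval, and $\varphi=a$ at each finite endpoint. If $J$ is unbounded, the polynomial $\varphi|_L$, being bounded on $J$, is a constant less than $a$; hence $J=L$. If $J$ is bounded, $\varphi|_L$ is nonconstant and has a local minimizer in $J$. A nonconstant polynomial of degree at most three has at most one local minimizer, so in both cases $J$ is the only component.
\end{proof}

\begin{theorem}\label{one}
Let $Q$ be a Legendre form, let $F$ be nonempty, and let $f$ be bounded from below on $F$. If $I_1$ has at most one element, then \eqref{QP} has a solution.
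\end{theorem}

\begin{proof}
Suppose not, and take a counterexample, in any Hilbert space, with $m$ minimal. By Theorem \ref{main} we may assume $I_1=\{1\}$. Put $f^*=\inf_Ff$ and $Q_1(x)=\langle x,T_1x\rangle$.

Let $i\in I_0$. Then $c_i\ne0$, since otherwise this constraint could be deleted. If $F\cap\{g_i=0\}$ is nonempty, minimizing $f$ on it is, after a translation, a problem of the same kind on $c_i^\perp$ with $m-1$ constraints. Its infimum is attained and therefore exceeds $f^*$. So there is $a>f^*$ such that
\begin{equation}\label{inactive}
\big(x\in F,\ f(x)<a\big)\ \Longrightarrow\ g_i(x)<0\quad\text{for all }i\in I_0 .
\end{equation}

Take $x^k$, $v$ and $y^k$ from the proof of Theorem \ref{main}. Condition \eqref{A} was used there only to check the constraints with $i\in I_1$ at $y^k$. Hence $g_1(y^k)>0$ for large $k$, and \eqref{shift} gives $2\langle c_1,v\rangle<g_1(x^k)\le0$. Thus $\langle c_1,v\rangle<0$, and division by $k$ yields
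\begin{equation}\label{growth}
Q_1(x^k)/k\to-2\langle c_1,v\rangle>0 .
\end{equation}
Set $w=v/|\langle c_1,v\rangle|$ and $\lambda(x)=\langle Tx+c,w\rangle$. Then $\lambda\ge0$ on $F$, and for all $x\in\HH$ and $t\in\mathbb R$,
\[
g_1(x+tw)=g_1(x)-t,\qquad f(x+tw)=f(x)+t\lambda(x).
\]
Put $p(x)=x+g_1(x)w$, so that $g_1(p(x))=0$, and define
\[
\varphi(x)=f(p(x))=f(x)+\lambda(x)g_1(x),\qquad U=\{x\mid p(x)\in F,\ \varphi(x)<a\}.
\]
The set $U$ is open by \eqref{inactive}. We have $f^*\le\varphi<a$ on $U$, and $\varphi=a$ on $\partial U$ because $F$ is closed. So Lemma \ref{cubic} applies.

Let $k$ be so large that $\mu_k<a$. On the segment from $x^k$ to $p(x^k)$ we have $g_1\le0$ and $f\le\mu_k$. No linear constraint becomes active on this segment, since the first point where this happened would violate \eqref{inactive}. Hence $x^k\in U$ and $\varphi(x^k)\le\mu_k$. In particular, $\inf_U\varphi=f^*$.

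Fix $x\in U$. Since $U$ is convex, the cubics $t\mapsto\varphi(x+t(x^k-x))$ are uniformly bounded on $[0,1]$. Their coefficients of $t^3$, namely
\[
\tfrac12Q_1(x^k-x)\big(\lambda(x^k)-\lambda(x)\big),
\]
are therefore bounded. But $Q_1(x^k-x)\to\infty$ by \eqref{growth} and (F2), so $\lambda(x)=\lim\lambda(x^k)$. Thus the affine function $\lambda$ is constant on the nonempty open set $U$, and hence is a nonnegative constant on $\HH$.

It follows that $\varphi$ is quadratic. Its form $Q+\lambda Q_1$ is a Legendre form. Indeed, both summands are weakly lower semicontinuous (the second is convex and continuous), so if $z^j\rightharpoonup z$ and the sum converges to its value at $z$, then $Q(z^j)\to Q(z)$.

A local minimizer of a quadratic polynomial on a line is a global one. Applying Lemma \ref{cubic} to a line through $x$ and any $z\in\HH$, we therefore find $z'\in U$ with $\varphi(z')\le\varphi(z)$. Hence $\inf_{\HH}\varphi=f^*$. By Theorem \ref{main} with feasible set $\HH$, we can choose $z$ with $\varphi(z)=f^*$. Then $p(z')$ solves \eqref{QP}, a contradiction.
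\end{proof}

We finish with compact operators. Under \eqref{A}, the next result is \cite[Theorem 3.4]{DT}, proved there by a separate argument with pseudoinverses.

\begin{theorem}{\rm (Frank--Wolfe-type theorem 2)}
Let $T,T_1,\dots,T_m$ be compact with closed range, let $F$ be nonempty, and let $f$ be bounded from below on $F$. If \eqref{A} holds or $I_1$ has at most one element, then \eqref{QP} has a solution.
\end{theorem}

\begin{proof}
A compact operator with closed range has finite rank \cite[Theorem 4.18]{Rudin}. So the ranges of $T,T_i$ and the vectors $c,c_i$ span a finite-dimensional subspace $E$. By self-adjointness the operators vanish on $E^\perp$, and hence $f$ and all $g_i$ are invariant under translation by $E^\perp$. The restriction of \eqref{QP} to $E$ thus has the same infimum and the same set $I_1$. Since $0^+(F\cap E)\subset0^+F$, it satisfies \eqref{A} whenever \eqref{QP} does. As $Q|_E$ is a Legendre form, Theorem \ref{main} or Theorem \ref{one} applies.
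\end{proof}

\section{Conclusions}

The main theorem of \cite{DT} follows from one comparison between the optimal values on consecutive balls, made with the explicit point $x^k-2v$. The same comparison gives the Eaves-type theorem and, after restriction to a finite-dimensional subspace, the theorem for compact operators.

Condition \eqref{A} enters only in checking that this point satisfies the nonlinear constraints. When there is one such constraint, its violation leads to an unconstrained quadratic problem. The theorem of Luo and Zhang therefore holds in Hilbert spaces in both settings of \cite{DT}.

\end{document}
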